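# Phase Transitions in Gaussian Association Screening with Misclassified Phenotypes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao (2019) found four support recovery boundaries for the marginal chi-square statistics of an association study. We ask how far subject-level data can lower them when a fixed fraction of the phenotypes is misrecorded. Our model has Gaussian features that are independent given the true phenotypes, effects of equal magnitude, known parameters, and a sample size polynomial in the dimension. Given the true phenotypes, its marginal statistics follow Gao's model exactly.

We determine the four sharp boundaries over all procedures. They lie strictly below Gao's if and only if the total effect size has a positive limit. They can coincide, and they can be arbitrarily close to zero. A linear-time procedure attains an intermediate set of boundaries, which in suitable regimes approach the Donoho–Jin *detection* boundary. We prove a matching lower bound for low-degree polynomial estimators. This is evidence, but not proof, that efficient procedures can do no better.

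## 1 Introduction

A genome-wide association study (GWAS) records the phenotypes of $n$ subjects, measures them at $p$ loci, and reduces each locus to one test statistic. Phenotypes taken from self-reports or health records are often wrong, and the errors weaken every statistic. However, the loci share the same subjects, so the data at some loci can help to correct the phenotypes used at the others.

We study this effect in the following model. Subject $j$ has a recorded phenotype $\tilde y_j\in\{\pm1\}$ and an unobserved true phenotype $y_j\in\{\pm 1\}$. The two agree with probability $(1+\rho)/2$, independently across subjects, where $\rho\in(0,1)$ is fixed. We observe
$$X_{ji}=\theta\,\xi_i\,y_j+Z_{ji},\qquad j\le n,\quad i\le p. \tag{1.1}$$
Here $\theta>0$, the vector $\xi\in\{-1,0,1\}^p$ is unknown, and the $Z_{ji}$ are independent standard normal variables, independent of $y$. The goal is to recover the support $S$ of $\xi$.

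After multiplying row $j$ by $\tilde y_j$, we may take $\tilde y=\mathbf 1$. The $y_j$ are then iid with mean $\rho$. We write $X_i$ and $Z_i$ for columns, and $\bar y$ for the average of $y$.

### 1.1 Relationship with the chi-square model

The marginal statistic of locus $i$ is $z_i=n^{-1/2}\sum_jX_{ji}$. Given $y$, these statistics are independent, and
$$z_i^2\sim\chi^2_1\big(n\theta^2\bar y^2\xi_i^2\big).$$
This is the model of Gao [10] with one degree of freedom. Since $\bar y\to\rho$, we match its parametrization by setting
$$s=|S|=\lfloor p^{1-\beta}\rfloor,\qquad n\theta^2\rho^2=2r\log p, \tag{1.2}$$
with fixed $\beta\in(0,1)$ and $r>0$. For each of four risks, [10] gives a boundary $B(\beta)$ such that thresholding succeeds when $r>B(\beta)$ and fails when $r<B(\beta)$.

### 1.2 Contributions

The gain from using all of $X$ depends on the total effect size $\Delta=\lim s\theta^2$ and on $\gamma=\lim\log n/\log p\in(0,\infty)$. Under (1.1)–(1.2) with known parameters, we obtain the following boundaries for each of the four risks.

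| Procedures | Boundary for $r$ | What is proved below it |
|---|---|---|
| Functions of $z$ | $B(\beta)$ | all of them fail |
| Linear time | $\max\{f_\gamma(\beta),\ \rho^2B(\beta)/q(\Delta)\}$ | all procedures fail, or low-degree estimators fail |
| Unrestricted | $\rho^2\max\{\beta/\bar q(\Delta),\ B(\beta)/q(\Delta)\}$ | all procedures fail |

Here $q(\Delta)\in[\rho^2,1]$ measures how well a phenotype can be reconstructed when $\xi$ is known, and $\bar q(\Delta)$ is the average of $q$ over $[0,\Delta]$. The function $f_\gamma$ is a rescaled detection boundary. The first row is essentially known, and the other two are our contribution.

Section 2 gives the definitions. Section 3 states the results, and Section 4 draws their consequences. Related work is discussed in Section 5, and the proofs are in the Appendix.

## 2 Risks, procedures, and the asymptotic regime

### 2.1 Four statistical risks

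For an estimate $\widehat S$, let
$$\mathrm{FDR}=\mathbb E\frac{|\widehat S\setminus S|}{|\widehat S|\vee1},\quad \mathrm{FNR}=\mathbb E\frac{|S\setminus\widehat S|}{s},\quad \mathrm{FWER}=\mathbb P[\widehat S\not\subseteq S],\quad \mathrm{FWNR}=\mathbb P[S\not\subseteq\widehat S].$$
The four boundaries of [10] share the form $B(\beta)=(\sqrt a+\sqrt b)^2$.

| Problem | Risk | $a$ | $b$ |
|---|---|---|---|
| approximate | FDR + FNR | $\beta$ | $0$ |
| exact-approximate | FWER + FNR | $1$ | $0$ |
| approximate-exact | FDR + FWNR | $\beta$ | $1-\beta$ |
| exact | FWER + FWNR | $1$ | $1-\beta$ |

### 2.2 Success and failure

Throughout, (1.1) and (1.2) hold, $p\to\infty$, and
$$\frac{\log n}{\log p}\to\gamma\in(0,\infty),\qquad s\theta^2\to\Delta\in[0,\infty]. \tag{2.1}$$
Thus $\Delta=\infty$ when $\gamma<1-\beta$, and $\Delta=0$ when $\gamma>1-\beta$. The case $0<\Delta<\infty$ has $n\asymp s\log p$.

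Procedures may be randomized and may depend on $(\beta,r,\rho,\gamma,\Delta)$. Expectations are over $y$, $Z$ and the randomization. A sequence of procedures *succeeds* if its maximal risk over $\xi$ tends to $0$. It *fails* if that maximal risk has limit inferior at least $1$.

### 2.3 Reconstructing a phenotype

Let $N$ be standard normal and independent of $y_1$, and let $h_0=\operatorname{artanh}\rho$. The posterior mean of $y_1$ given $\sqrt\Delta\,y_1+N$ is $m=\tanh(h_0+\Delta y_1+\sqrt\Delta N)$. Define
$$q(\Delta)=\mathbb E[m^2]=\mathbb E[my_1],\qquad \bar q(\Delta)=\frac1\Delta\int_0^\Delta q(t)\,dt.$$
Both functions are continuous and nondecreasing. We extend them by their limits, $\rho^2$ at $0$ and $1$ at $\infty$. For $0<\Delta<\infty$ the variable $m$ is not constant, so $\rho^2<\bar q(\Delta)<q(\Delta)$.

## 3 Phase transitions with misclassified phenotypes

Fix one of the four risks, and let $B$ be its boundary.

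### 3.1 Marginal procedures

We first record the baseline.

**Proposition 3.1.** *If $r>B(\beta)$, thresholding the $z_i^2$ succeeds. If $r<B(\beta)$, every procedure that uses only $z$ fails.*

### 3.2 Unrestricted procedures

Our main result locates the transition for the full data.

**Theorem 3.2.** *Assume (1.1), (1.2) and (2.1), and let*
$$B^*=\rho^2\max\left\{\frac{\beta}{\bar q(\Delta)},\ \frac{B(\beta)}{q(\Delta)}\right\}.$$
*If $r>B^*$, some procedure succeeds. If $r<B^*$, every procedure fails.*

Proposition 3.1 and Theorem 3.2 are proved in Appendices A.1–A.3.

*Remark 3.1.* The first term in $B^*$ is the cost of finding most of the support. It averages over all the amounts of information about $y$ that part of the support can provide. The second term is the cost of classifying a single locus once the others are known.

### 3.3 Linear-time procedures

The detection boundary of Donoho and Jin [6] is
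$$f(\beta)=\begin{cases}\max\{0,\beta-1/2\},&\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&3/4<\beta\le1.\end{cases}$$
With $c_\gamma=\max\{1-\gamma,\beta\}$, put $f_\gamma(\beta)=c_\gamma f(\beta/c_\gamma)$. This equals $\beta$ when $\gamma\ge1-\beta$, and it decreases to $f(\beta)$ as $\gamma\downarrow0$.

**Theorem 3.3.** *Assume (1.1), (1.2) and (2.1). If*
$$r>\max\{f_\gamma(\beta),\ \rho^2B(\beta)/q(\Delta)\},$$
*then a procedure using $O(np)$ operations succeeds.*

The procedure splits the loci into folds. For each fold, it corrects the phenotypes with a polygenic score built from the other folds and then repeats the marginal tests. The proof is in Appendix A.4.

### 3.4 Low-degree estimators

Theorem 3.2 shows that the second term in Theorem 3.3 is necessary. The next result concerns the first term.

Let $\mathcal P_D$ be the class of polynomials of degree at most $D$ in $X$ whose coefficients are *arbitrary measurable functions of $z$*. It contains all ordinary polynomials of degree at most $D$, and all functions of the marginal statistics. For this result only, let the $\xi_i$ be iid Bernoulli with mean $\epsilon=p^{-\beta}$, and set
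$$\mathrm{MMSE}_D=\epsilon^{-1}\inf_{T\in\mathcal P_D}\mathbb E(T-\xi_1)^2.$$
The estimator $T=0$ gives the value $1$.

**Theorem 3.4.** *Let $n$ and $\theta$ be as in (1.2) and (2.1).*

1. *If $r>\max\{f_\gamma(\beta),\rho^2\beta\}$, then $\mathrm{MMSE}_D\to0$ for $D=\lceil\log^3p\rceil$.*
2. *If $r<f_\gamma(\beta)$, there is $c>0$ such that $\mathrm{MMSE}_D\to1$ for $D=\lfloor p^c\rfloor$.*

The proof is in Appendix A.5.

## 4 Consequences for association studies

The first consequence answers how low the boundaries of [10] can go in this model.

**Corollary 4.1.** *Fix $\beta\in(0,1)$ and $r>0$.*

1. *For some $\rho$ and $\gamma$, exact recovery is possible.*
2. *If $r>f(\beta)$, then for some $\rho$ and $\gamma$ it is possible in linear time.*
3. *If $r<f(\beta)$, the conclusion of Theorem 3.4(2) holds for every $\rho$ and $\gamma$.*

*Proof.* For the first two parts, take $\gamma$ and $\rho$ small in Theorems 3.2 and 3.3. The third follows from $f_\gamma\ge f$. ∎

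The case $\Delta=\infty$ is extreme, since the genotypes then determine the true phenotypes. The gain is substantial at finite $\Delta$ as well.

*Example 4.1.* Suppose that 20% of the phenotypes are wrong, so that $\rho=0.6$, and that $\Delta=1$. Comparison with the best linear estimator of $y_1$ gives
$$q(\Delta)\ge1-\frac{1-\rho^2}{1+\Delta(1-\rho^2)}>0.609.$$
For $\beta<0.6$, the linear-time boundary for FWER + FNR is therefore below $0.6$, against $1$ for marginal screening. At a given $\theta$, the sample size is proportional to $r$. The asymptotic saving in subjects thus exceeds 40%.

*Remark 4.1.* The four boundaries in [10] are strictly ordered, but ours can merge. Let $0<\Delta<\infty$. For all $\beta$ close enough to $1$,
$$(1+\sqrt{1-\beta})^2/\beta\le q(\Delta)/\bar q(\Delta).$$
All four values of $B^*$ then equal $\rho^2\beta/\bar q(\Delta)$. Approximate recovery fails below this value, and exact recovery succeeds above it.

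## 5 Discussions

For independent statistics, the approximate recovery boundary was studied by Arias-Castro and Chen [2]. Sharp lower bounds over all procedures are given by Butucea et al. [4] and Abraham et al. [1]. These results concern the marginal statistics, as does [10].

In genetics, the loss of power from phenotype errors is quantified in [7], and latent-variable corrections are proposed in [20]. Guo, Yi and Wang [12] treat variable selection in regression with misclassified responses. Our folds resemble the leave-one-chromosome-out practice in mixed models [21].

The closest model we know is that of Yi et al. [22], who study sparse Gaussian mixtures with randomly corrupted labels. They obtain statistical and statistical-query rates for detection, without sharp constants. Azar and Nadler [3] combine correctly labeled and unlabeled samples. They give a screening-and-PCA algorithm and a low-degree detection bound, with a gap between the two. Jin, Ke and Wang [15] find phase transitions without labels at the level of polynomial rates. To our knowledge, neither the constants in Theorem 3.2 nor the sharp estimation threshold in Theorem 3.4 were known.

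Several ingredients come from earlier work. The curve $f_\gamma$ is known as the boundary for classification with rare and weak features [9, 13, 14]. Our analysis by overlap with the true support follows work on information-theoretic limits and all-or-nothing transitions [16, 17, 18]. The low-degree bound uses the cumulant method of Schramm and Wein [19], which was developed for latent-label models in [8]. We condition on block averages to extend it to arbitrary functions of $z$.

We have not treated categorical features, linkage disequilibrium, or values of $r$ on the boundaries. Our upper bounds use equal effect magnitudes and known parameters. Theorem 3.4 concerns mean squared error in $\mathcal P_D$, and it does not rule out every polynomial-time algorithm.

## Appendix A. Proofs

Write $R=r/\rho^2$, so that $n\theta^2=2R\log p$, and let $\cos(u,y)=\langle u,y\rangle/(\sqrt n\|u\|)$. "With high probability" (whp) means with probability tending to one. The upper bounds hold along every sequence of vectors $\xi$, and hence uniformly.

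### A.1 Retesting with corrected phenotypes

Fix an integer $M\ge2$, and assign the loci independently and uniformly to $M$ folds. For each fold, replace its columns by fresh standard normal noise. The masked matrix follows (1.1), and whp its support size is asymptotic to $k=\lfloor(1-1/M)p^{1-\beta}\rfloor$.

Compute a vector $u\in\mathbb R^n$ from the masked matrix, replacing it by $\mathbf 1$ if it is zero. For each locus $i$ in the fold, set
$$z_i^*=\langle u,X_i\rangle/\|u\|.$$

**Lemma A.1.** *Suppose that $\cos^2(u,y)\to q_0$ in probability for each fold, and that $Rq_0>B(\beta)$. Then thresholding the $|z_i^*|$ succeeds.*

*Proof.* Choose $a'>a$ and $b'>b$ with $\sqrt{a'}+\sqrt{b'}<\sqrt{Rq_0}$. Select the loci with $|z^*_i|\ge\sqrt{2a'\log p}$.

The vector $u$ is independent of the noise in its own fold. Hence $z_i^*=\xi_i\theta\sqrt n\cos(u,y)+N_i$, where each $N_i$ is standard normal. The expected number of false discoveries is at most $p^{1-a'}$.

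Whp, every missed signal has $|N_i|\ge\sqrt{2b'\log p}$. The expected number of signals with this property is at most $sp^{-b'}$. Markov's inequality now gives the claim for each of the four pairs $(a,b)$. ∎

The choice $u=\mathbf 1$ gives $z^*=z$ and $q_0=\rho^2$. This proves the sufficiency in Proposition 3.1, and also in Theorems 3.2 and 3.3 when $\Delta=0$.

We will apply Lemmas A.2–A.5 and A.7 to masked matrices. In these lemmas, therefore, $s=|S|$ may be any sequence with $s\sim k$, where $k\asymp p^{1-\beta}$ is a known integer. We keep the notation $\Delta=\lim s\theta^2$.

**Lemma A.2.** *Let $0<\Delta\le\infty$, and suppose that $\hat\xi\in\{-1,0,1\}^p$ satisfies $\|\hat\xi-\xi\|^2=o_{\mathbb P}(s)$. Then the vector with entries $u_j=\tanh(h_0+\theta(X\hat\xi)_j)$ satisfies $\cos^2(u,y)\to q(\Delta)$ in probability.*

*Proof.* There are $e^{O(s\log p)}$ vectors $v\in\{0,\pm1,\pm2\}^p$ with at most $s$ nonzero entries, and $n=O(s\log p)$. By Gaussian concentration and a union bound, whp they all satisfy $\|Zv\|\le C\sqrt{s\log p}\,\|v\|$.

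Take $v=\hat\xi-\xi$ and use $\theta\sqrt n\asymp\sqrt{\log p}$. This gives
$$\big\|\theta X\hat\xi-(s\theta^2y+\theta Z\xi)\big\|=o_{\mathbb P}(s\theta^2\sqrt n).$$
The entries of $\theta Z\xi$ are iid $\mathrm N(0,s\theta^2)$.

If $\Delta<\infty$, the Lipschitz property of $\tanh$ and the law of large numbers show that $\langle u,y\rangle/n$ and $\|u\|^2/n$ both tend to $q(\Delta)$. If $\Delta=\infty$, then $y_j\theta(X\hat\xi)_j\ge s\theta^2/2$ for all but $o_{\mathbb P}(n)$ indices. In that case $\|u-y\|^2=o_{\mathbb P}(n)$. ∎

### A.2 Sufficiency in Theorem 3.2

For $w\in\{-1,0,1\}^p$, let $w_S$ be $w$ with its entries outside $S$ set to zero. Define the overlaps
$$\omega=\|w_S\|^2/s,\qquad \sigma=\langle w,\xi\rangle/s,$$
so that $|\sigma|\le\omega\le1$.

Let $\mathcal W$ be the set of such $w$ with $\|w\|^2=k$. Fix $w^\circ\in\mathcal W$ with $\langle w^\circ,\xi\rangle=\min\{k,s\}$. The number of $w\in\mathcal W$ with $l$ nonzero entries outside $S$ is at most
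$$3^s2^l\binom pl\le\exp\{l\beta\log p+O(s)\}, \tag{A.1}$$
and these vectors have $l/s=1-\omega+o(1)$.

Put $\Psi(t)=\log(\cosh t+\rho\sinh t)$. The likelihood ratio of $\xi=w$ against pure noise is
$$L(w)=\exp\Big\{\sum_j\Psi\big(\theta(Xw)_j\big)-\tfrac12n\theta^2\|w\|^2\Big\}.$$
It is the average of $\exp\{\theta\langle y',Xw\rangle-n\theta^2\|w\|^2/2\}$ over an independent copy $y'$ of $y$. Integrating out the null columns therefore gives
$$\mathbb E[L(w)\mid y,X_S]=L(w_S). \tag{A.2}$$

Let $P_t^\pm$ be the law of $\pm\sqrt t\,y_1+N$, and let $J(t)=\mathrm{KL}(P_t^+\|\mathrm N(0,1))$. The I-MMSE identity [11] states that the mutual information $I(t)$ between $y_1$ and $\sqrt t\,y_1+N$ has derivative $(1-q(t))/2$. Since $J(t)=t/2-I(t)$, we have $J(t)=t\bar q(t)/2$, and $J$ is convex. For $0<\Delta<\infty$, set
$$J_0=\lim\frac{\beta s\log p}{n}=\frac{\beta\Delta}{2R}.$$
Then $J(\Delta)-J_0$ has the sign of $R\bar q(\Delta)-\beta$.

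**Lemma A.3.** *Let $0<\Delta<\infty$. Uniformly in $w$,*
$$n^{-1}\log L(w_S)=F(\omega,\sigma)+o_{\mathbb P}(1),$$
*where $F$ is continuous, $F(\omega,\sigma)\le\omega J(\Delta)$, and $F(1,\sigma)<J(\Delta)$ for $\sigma<1$.*

*Proof.* Define
$$F(\omega,\sigma)=\mathbb E\,\Psi\big(\sigma\Delta y_1+\sqrt{\omega\Delta}N\big)-\omega\Delta/2.$$
The function $\Psi$ is 1-Lipschitz. So $\log L(w_S)$ is a sum of $n$ iid, uniformly sub-Gaussian terms with mean $F(\omega,\sigma)+o(1)$. There are only $3^s=e^{o(n)}$ vectors $w_S$, and the approximation follows by a union bound.

Next, $F$ is convex in $\sigma$, with
$$F(\omega,\omega)=J(\omega\Delta),\qquad F(\omega,-\omega)=J(\omega\Delta)-\mathrm{KL}(P^-_{\omega\Delta}\|P^+_{\omega\Delta}).$$
The two inequalities follow because $J(\omega\Delta)\le\omega J(\Delta)$ and $P_\Delta^-\ne P_\Delta^+$. ∎

**Lemma A.4.** *Let $0<\Delta<\infty$ and $R\bar q(\Delta)>\beta$. A maximizer $\hat\xi$ of $L$ over $\mathcal W$ satisfies $\|\hat\xi-\xi\|^2=o_{\mathbb P}(s)$.*

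*Proof.* By (A.2), $\mathbb P[L(w)\ge e^tL(w_S)]\le e^{-t}$. With (A.1) and Lemma A.3, this gives, uniformly over $\mathcal W$,
$$n^{-1}\log L(w)\le F(\omega,\sigma)+(1-\omega)J_0+o_{\mathbb P}(1).$$
Since $J_0<J(\Delta)$, the continuous function on the right is below $J(\Delta)$ except at $\omega=\sigma=1$. On the other hand, $n^{-1}\log L(w^\circ)\to J(\Delta)$ by the law of large numbers. So $\sigma\to1$ in probability at the maximizer, and $\|\hat\xi-\xi\|^2=k+s-2\sigma s=o_{\mathbb P}(s)$. ∎

**Lemma A.5.** *Let $\Delta=\infty$ and $R>\beta$. If $(u,\hat\xi)$ maximizes $\langle v,Xw\rangle$ over $(v,w)\in\{\pm1\}^n\times\mathcal W$, then $\cos^2(u,y)\to1$ in probability.*

*Proof.* We have
$$\langle v,Xw\rangle=\theta\langle v,y\rangle\langle w,\xi\rangle+\langle v,Zw_S\rangle+\langle v,Z(w-w_S)\rangle.$$
Here $n=o(s\log p)$. The second term is Gaussian with variance at most $ns$, and it is indexed by $2^n3^s=e^{o(s\log p)}$ pairs. The third has variance $nl$, and by (A.1) it is indexed by at most $e^{l\beta\log p+o(s\log p)}$ pairs. Union bounds give, uniformly,
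$$\frac{\langle v,Xw\rangle}{s\sqrt{2n\log p}}\le\omega\sqrt R\,|\cos(v,y)|+(1-\omega)\sqrt\beta+o_{\mathbb P}(1).$$
At $(y,w^\circ)$ the left side tends to $\sqrt R$. Since $R>\beta$, both $\omega$ and $|\cos(u,y)|$ tend to $1$ at the maximizer. ∎

Now let $r>B^*$ and $\Delta>0$. Choose $M$ so large that $\Delta'=(1-1/M)\Delta$ satisfies $R\bar q(\Delta')>\beta$ and $Rq(\Delta')>B(\beta)$. Apply Lemmas A.4 and A.2 to each masked matrix if $\Delta<\infty$, and Lemma A.5 otherwise. Lemma A.1 with $q_0=q(\Delta')$ completes the proof. ∎

### A.3 Necessity in Proposition 3.1 and Theorem 3.2

We bound the average risk when $S$ is uniform among sets of size $s$ and all signs are positive.

The next lemma applies to any experiment of the following form. We observe side information $W$ and columns $X_1,\dots,X_p$. Given $S$, the null columns are iid with law $P_0$ and independent of $(W,X_S)$. The law of $(W,X_S)$ is exchangeable in the columns and does not depend on $S$.

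For $i\in S$, let $\Lambda_i$ be the conditional $P_0$-density of $X_i$ given $(W,X_{S\setminus\{i\}})$, evaluated at $X_i$. Let $H$ consist of the first $\lfloor s/\log p\rfloor$ elements of $S$.

**Lemma A.6.** *Suppose there are iid standard normal variables $N_i$ such that, uniformly in $i\in H$,*
$$\log\Lambda_i=r_*\log p+\sqrt{2r_*\log p}\,N_i+o_{\mathbb P}(\log p). \tag{A.3}$$
*If $r_*<B(\beta)$, every procedure fails.*

*Proof.* Put $V=0$ if $a=1$, and $V=s\log p$ if $a=\beta$. Let $E=\{|\widehat S\setminus S|\le V\}$. Outside $E$, the false discovery loss is at least $1-o(1)$. It therefore suffices to prove
$$\mathbb E\big[|\widehat S\cap S|\,\mathbf 1_E\big]=o(s)\quad\text{for FNR},\qquad \mathbb P[S\subseteq\widehat S,\ E]\to0\quad\text{for FWNR}.$$

Pick $i$ uniformly from $S$, and condition on $S'=S\setminus\{i\}$, $W$ and $X_{S'}$. Then $i$ is uniform among the $p-s+1$ remaining loci. Given $i$, their columns have density $\Lambda_i$ with respect to the product of null laws. On $E$, at most $V+1$ of these loci are selected. Changing to the null measure and summing over $i$ gives, for every $\Gamma>0$,
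$$\mathbb E\big[\#\{i\in S\cap\widehat S:\Lambda_i\le\Gamma\}\,\mathbf 1_E\big]\le\frac{s\,\Gamma\,(V+1)}{p-s+1}=s\,\Gamma\,p^{-a+o(1)}. \tag{A.4}$$

For FNR we have $r_*<a$. Take $\Gamma=p^{(r_*+a)/2}$. By (A.3) and exchangeability, the expected number of $i\in S$ with $\Lambda_i>\Gamma$ is $o(s)$. The claim follows from (A.4).

For FWNR, choose $\tau\in[0,\sqrt{1-\beta})$ and $\eta>0$ with $(\sqrt{r_*}-\tau)^2+2\eta<a$. Whp, at least $sp^{-\tau^2-\eta}$ indices in $H$ have $N_i\le-\tau\sqrt{2\log p}$. By (A.3), whp all of them have $\Lambda_i\le\Gamma:=p^{r_*-2\tau\sqrt{r_*}+\eta}$. Markov's inequality and (A.4) give
$$\mathbb P[S\subseteq\widehat S,\ E]\le o(1)+p^{(\sqrt{r_*}-\tau)^2+2\eta-a+o(1)}\to0.\qquad∎$$

With $W=y$ and the $z_i$ as columns, (A.3) holds with $r_*=r$. This completes the proof of Proposition 3.1. With $W=y$ and the full columns, it holds with $r_*=R$, which proves Theorem 3.2 for $\Delta=\infty$. Two cases remain.

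**Case 1: $\Delta<\infty$ and $Rq(\Delta)<B(\beta)$.** We verify (A.3) with no side information and $r_*=Rq(\Delta)$.

For $A\subseteq S$, the $y_j$ are conditionally independent given $X_A$, with means
$$m_j^A=\tanh\Big(h_0+\theta\sum_{l\in A}X_{jl}\Big).$$
Write $m^{(i)}=m^{S\setminus\{i\}}$ and $m=m^{S\setminus H}$. Then
$$\Lambda_i=e^{-n\theta^2/2}\prod_j\big(\cosh(\theta X_{ji})+m_j^{(i)}\sinh(\theta X_{ji})\big).$$
The cumulant generating function of a $\pm1$ variable has a uniformly bounded third derivative, so
$$\log\Lambda_i=\theta\langle m^{(i)},X_i\rangle-\frac{\theta^2}2\|m^{(i)}\|^2+\frac{\theta^2}2\sum_j\big(1-(m_j^{(i)})^2\big)(X_{ji}^2-1)+O\Big(\theta^3\sum_j|X_{ji}|^3\Big).$$
The vector $Z_i$ is independent of $m^{(i)}$, and whp all entries of $Z$ are $O(\sqrt{\log p})$. By Bernstein's inequality, whp the last two terms are
$$O\big(\theta^2\sqrt{n\log p}+n\theta^3\log^{3/2}p\big)=o(1)$$
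for all $i\in H$.

Since $|H|\theta^2\to0$, whp we also have, for all $i\in H$,
$$\|m^{(i)}-m\|\le\theta\Big\|\sum_{l\in H\setminus\{i\}}X_l\Big\|\le\big(|H|\theta^2+2\theta\sqrt{|H|}\big)\sqrt n=o(\sqrt n).$$
This difference is independent of $Z_i$. By a Gaussian union bound, replacing $m^{(i)}$ by $m$ in the first two terms costs $o_{\mathbb P}(\log p)$, uniformly in $i\in H$.

Finally, $\langle m,y\rangle/n$ and $\|m\|^2/n$ tend to $q(\Delta)$, and the variables $N_i=\langle m,Z_i\rangle/\|m\|$, $i\in H$, are iid standard normal. This proves (A.3).

**Case 2: $0<\Delta<\infty$ and $R\bar q(\Delta)<\beta$.** Here $J(\Delta)<J_0$. Let $\langle\cdot\rangle$ denote the average over indicator vectors $w$ of sets of size $s$. Since $\langle L\rangle$ is the density of $X$ against pure noise, $\mathbb P[\langle L\rangle\le1/n]\le1/n$.

A uniform set of size $s$ meets $S$ in $l$ points with probability at most $2^s(s/p)^l$. For fixed $\eta>0$, (A.2) and Lemma A.3 give
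$$\mathbb E\big[\langle L\,\mathbf 1_{\omega\ge\eta}\rangle\mid S,y,X_S\big]\le\sum_{\eta s\le l\le s}2^sp^{-\beta l}e^{n(l/s)J(\Delta)+o_{\mathbb P}(n)}\le e^{-\eta n(J_0-J(\Delta))+o_{\mathbb P}(n)}.$$
So the posterior probability of $\{\omega\ge\eta\}$ tends to zero in probability.

With $\pi_i=\mathbb P[i\in S\mid X]$, the expected overlap of $S$ with a posterior draw is $\mathbb E\sum_i\pi_i^2$. We have shown that this is $o(s)$. By Cauchy–Schwarz, for each fixed $C$,
$$\mathbb E\big[|\widehat S\cap S|\,\mathbf 1\{|\widehat S|\le Cs\}\big]\le\Big(Cs\,\mathbb E\sum_i\pi_i^2\Big)^{1/2}=o(s).$$
When $|\widehat S|>Cs$, the false discovery proportion exceeds $1-1/C$. Letting $C\to\infty$ gives $\liminf(\mathrm{FDR}+\mathrm{FNR})\ge1$. The other three risks are at least as large. ∎

### A.4 Proof of Theorem 3.3

For $0<r\le\beta$, define
$$\delta(r)=1-\beta+\min_{0\le t\le1}\{rt(1+t)-\beta t\}=\begin{cases}1-2\beta+2r,&r\le\beta/3,\\1-(\beta+r)^2/(4r),&r\ge\beta/3.\end{cases}$$
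This function is strictly increasing. If $f_\gamma(\beta)>0$, substitution gives $\delta(f_\gamma(\beta))=\min\{\gamma,1-\beta\}$. If $f_\gamma(\beta)=0$, then $\delta(0+)\ge\gamma$. Hence, for $0<r\le\beta$,
$$r<f_\gamma(\beta)\ \Rightarrow\ \delta(r)<\min\{\gamma,1-\beta\},\qquad r>f_\gamma(\beta)\ \Rightarrow\ \gamma<\delta(r)\le 1-\beta. \tag{A.5}$$

The next lemma reconstructs the phenotypes even when the marginal statistics cannot locate the support. Put
$$\tau=\min\Big\{2\sqrt r,\ \frac{\beta+r}{2\sqrt r}\Big\},\qquad w_i=\operatorname{sign}(z_i)\,\mathbf 1\{|z_i|\ge\tau\sqrt{2\log p}\}.$$
With $A=k\,\mathbb P[N\ge(\tau-\sqrt r)\sqrt{2\log p}]$ and $Q=I-\mathbf 1\mathbf 1^\top/n$, set
$$u=\rho\mathbf 1+(\theta A)^{-1}QXw. \tag{A.6}$$

**Lemma A.7.** *If $f_\gamma(\beta)<r\le\beta$, then $\|u-y\|=o(\sqrt n)$ outside an event of probability at most $e^{-p^c}$, for some $c>0$. The same holds if one fixed entry of $w$ is set to zero.*

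*Proof.* All exceptional events below have probability at most $e^{-p^c}$ for some $c>0$ and all large $p$. By Hoeffding's inequality, we may condition on a vector $y$ with $|\bar y-\rho|\le n^{-1/4}$. The $z_i$ are then independent, with means $\xi_i\sqrt{2r\log p}\,(1+O(n^{-1/4}))$.

Since $\sqrt r\le\tau\le(\beta+r)/(2\sqrt r)$, Gaussian tail estimates give
$$\mathbb E\langle w,\xi\rangle\sim A=p^{1-\beta-(\tau-\sqrt r)^2+o(1)},\qquad \mathbb E\|w\|^2=p^{1-\tau^2+o(1)}.$$
By the choice of $\tau$, $A^2/\mathbb E\|w\|^2=p^{\delta(r)+o(1)}$. In particular, both expectations are at least $p^{\delta(r)+o(1)}$. Bernstein's inequality gives $\langle w,\xi\rangle=(1+o(1))A$ and $\|w\|^2\le2\mathbb E\|w\|^2$.

Now
$$u=\rho\mathbf 1+\frac{\langle w,\xi\rangle}{A}(y-\bar y\mathbf 1)+\frac{QZw}{\theta A}.$$
The matrix $QZ$ is independent of $(y,z)$, so $\|QZw\|\le2\sqrt n\|w\|$ outside an exceptional event. The last term thus has norm at most $\sqrt n\,p^{(\gamma-\delta(r))/2+o(1)}$, which is $o(\sqrt n)$ by (A.5).

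Setting one entry of $w$ to zero changes $\langle w,\xi\rangle$ and $\|w\|^2$ by at most one, so the same argument applies. ∎

To prove Theorem 3.3, we may assume $\Delta>0$. Choose $M$ with $Rq((1-1/M)\Delta)>B(\beta)$, and treat each masked matrix as follows.

If $r>\beta$, take $\hat\xi_i=\operatorname{sign}(z_i)\mathbf 1\{z_i^2\ge(r+\beta)\log p\}$. The expected number of nulls selected is at most $p^{1-(r+\beta)/2}=o(s)$. Each signal is selected with its correct sign with probability tending to one. So Lemma A.2 applies.

If $r\le\beta$, then $\Delta=\infty$ by (A.5), and Lemma A.7 applies.

In both cases Lemma A.1 gives success, and each of the $M$ folds costs $O(np)$ operations. ∎

### A.5 Proof of Theorem 3.4

**Part 1.** If $r>\beta$, the estimator $\mathbf 1\{z_1^2\ge(r+\beta)\log p\}\in\mathcal P_0$ suffices. Otherwise, use (A.6) with $k=\lfloor p^{1-\beta}\rfloor$ and $w_1=0$, and put
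$$U=\langle u,X_1\rangle/\sqrt n\in\mathcal P_2.$$
The pair $(u,y)$ is independent of $(\xi_1,Z_1)$. By Bernstein's inequality for $|S|$ and Lemma A.7, $\|u-y\|=o(\sqrt n)$ outside an event of probability $e^{-p^c}$. Given such a pair and $\xi_1$, the variable $U$ is Gaussian with mean $\xi_1(1+o(1))\sqrt{2R\log p}$ and variance $1+o(1)$.

Choose $\beta<r_1<r_2<R$. Put $t_1=\sqrt{2r_1\log p}$, $t_2=\sqrt{2r_2\log p}$ and $t_*=\log^2p$. We approximate a step function as in [5].

By Jackson's theorem, some polynomial of degree $O(\log^{3/2}p)$ maps $[-t_*,t_*]$ into $[0,1]$, is at most $1/4$ on $[-t_*,t_1]$, and is at least $3/4$ on $[t_2,t_*]$. Compose it with $x\mapsto\mathbb P[\mathrm{Bin}(l,x)>l/2]$, where $l=\lceil8\log p\rceil$. The result $G$ has degree $d=O(\log^{5/2}p)$ and maps $[-t_*,t_*]$ into $[0,1]$. It is within $1/p$ of $0$ on $[-t_*,t_1]$, and within $1/p$ of $1$ on $[t_2,t_*]$.

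On the event that $(u,y)$ is as above and $|U|\le t_*$, the contribution to $\mathbb E(G(U)-\xi_1)^2$ is at most
$$p^{-2}+p^{-r_1+o(1)}+o(\epsilon)=o(\epsilon).$$
The complement of this event has probability at most $e^{-c\log^4p}$.

For $|x|>t_*$, the extremal property of Chebyshev polynomials gives $|G(x)|\le(2|x|/t_*)^d$. Also $|U|\le p^{O(1)}(1+\|X\|_F^2)$. Hence $\mathbb E\,G(U)^4\le p^{O(d)}=e^{O(\log^{7/2}p)}$. By Cauchy–Schwarz, the complement contributes $o(\epsilon)$ as well. Since $G(U)\in\mathcal P_{2d}$, Part 1 follows.

**Part 2.** We use the following result [19, Theorem 2.2]. Let $Y=\Theta+Z$, where $Z$ is a standard Gaussian array independent of a bounded pair $(\chi,\Theta)$, and $\chi$ is scalar. Every polynomial $T$ of degree at most $D$ satisfies
$$\mathbb E(T(Y)-\chi)^2\ge\mathbb E\chi^2-\sum_{d=0}^D\frac1{d!}\sum_{e_1,\dots,e_d}\kappa(\chi,\Theta_{e_1},\dots,\Theta_{e_d})^2. \tag{A.7}$$
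Here $\kappa$ is the joint cumulant, and $e_1,\dots,e_d$ range over the entries of the array.

*Step 1: conditioning on block averages.* Let $\ell=\lceil\log p\rceil$, and partition the subjects into blocks of sizes between $\ell$ and $2\ell$. Let $\Pi$ be the orthogonal projection onto vectors that are constant on blocks, and let $\mathcal F$ be generated by $(\Pi y,\Pi X)$. The vector $z$ is $\mathcal F$-measurable.

Put $\zeta=y-\Pi y$. Given $\Pi y$, the matrix $\Pi X=\theta(\Pi y)\xi^\top+\Pi Z$ does not involve $\zeta$. So, given $\mathcal F$, the vectors $\zeta$ and $\xi$ are independent. The blocks of $\zeta$ are independent, and its entries are centered and bounded by $2$. The $\xi_i$ are independent Bernoulli variables with means
$$\pi_i=\frac{\epsilon L_i}{1-\epsilon+\epsilon L_i},\qquad L_i=\exp\{\theta\langle\Pi y,X_i\rangle-\lambda/2\},\qquad\lambda=\theta^2\|\Pi y\|^2.$$

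Let $Z'$ be an independent copy of $Z$, and set $Y=(I-\Pi)X+\Pi Z'$. Given $\mathcal F$, this is $\theta\zeta\xi^\top$ plus independent standard Gaussian noise. Moreover, $X=\Pi X+(I-\Pi)Y$. Every $T\in\mathcal P_D$ is therefore, conditionally, a polynomial of degree at most $D$ in $Y$. We may apply (A.7) given $\mathcal F$, with $\chi=\xi_1$ and $\Theta=\theta\zeta\xi^\top$.

*Step 2: the size of the posterior probabilities.* Fix $r'\in(r,f_\gamma(\beta))$. Since $\mathbb E\|\Pi y-\rho\mathbf 1\|^2\le n/\ell$, whp $\lambda\le2r'\log p$.

For $t\in[0,1]$ we have $\pi_i\le(2\epsilon L_i)^t$, and so
$$\mathbb E[\pi_i^2\mid\Pi y]=\mathbb E[\xi_i\pi_i\mid\Pi y]\le2\epsilon^{1+t}e^{\lambda t(1+t)/2}.$$
When $\lambda\le2r'\log p$, the best $t$ bounds this by $2p^{\delta(r')-1}$, which is $o(\epsilon)$ by (A.5).

Let $K=1+\sum_{i\ge2}\pi_i^2$. By (A.5) and Markov's inequality, for some $\eta>0$ the event
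$$\mathcal G=\{\lambda\le2r'\log p,\ K\le np^{-\eta}\}$$
has probability tending to one.

*Step 3: the cumulants.* Work on $\mathcal G$. The term $d=0$ in (A.7) is $\pi_1^2$.

For $d\ge1$, regard each entry $e=(j,i)$ as an edge between the block containing $j$ and the column $i$. Include column $1$ as a vertex. Suppose that the resulting multigraph has $d_1$ blocks and $d_2$ columns other than column $1$.

If the graph is disconnected, the cumulant vanishes by independence. If some block has degree one, every term of the moment expansion contains a factor $\mathbb E[\zeta_j\mid\mathcal F]=0$. A nonzero cumulant therefore requires $d_1+d_2\le d$ and $d_1\le d/2$. Since $1\le K\le n$, these imply
$$n^{d_1}K^{d_2}\le n^d(K/n)^{d-d_1}\le n^d(K/n)^{d/2}. \tag{A.8}$$

The absolute coefficients in the moment expansion of a cumulant of $d+1$ variables sum to at most $(d+1)^{d+1}$. In each product of moments, every column $i$ of the graph contributes at least one factor $\pi_i$. Thus
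$$|\kappa|\le(d+1)^{d+1}(2\theta)^d\prod_{i\text{ in the graph}}\pi_i.$$

There are at most $(d+1)^2$ pairs $(d_1,d_2)$ and at most $n^{d_1}$ choices of blocks. Summing $\prod_i\pi_i^2$ over the choices of columns gives at most $\pi_1^2K^{d_2}$. Given the vertices, each edge has at most $2\ell(d+1)^2$ choices. By (A.8), the term of order $d$ in (A.7) is at most
$$\pi_1^2(d+1)^{4d+4}(8\ell n\theta^2)^d(K/n)^{d/2}\le\pi_1^2\big[8\ell n\theta^2(D+1)^8p^{-\eta/2}\big]^d.$$
Since $\ell n\theta^2=O(\log^2p)$, the bracket tends to zero for $D\le p^{\eta/20}$. For large $p$, it follows that on $\mathcal G$ every $T\in\mathcal P_D$ satisfies
$$\mathbb E[(T-\xi_1)^2\mid\mathcal F]\ge\pi_1-2\pi_1^2.$$

Given $\Pi y$, the variable $\pi_1$ has mean $\epsilon$ and is independent of $K$. By Step 2,
$$\mathbb E(T-\xi_1)^2\ge\epsilon\,\mathbb P[\mathcal G]-4p^{\delta(r')-1}=(1-o(1))\,\epsilon.\qquad∎$$

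## References

1. K. Abraham, I. Castillo and É. Roquain. Sharp multiple testing boundary for sparse sequences. *Ann. Statist.*, 2024.
2. E. Arias-Castro and S. Chen. Distribution-free multiple testing. *Electron. J. Stat.*, 2017.
3. E. Azar and B. Nadler. Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. *NeurIPS*, 2024.
4. C. Butucea, E. Mammen, M. Ndaoud and A. B. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.*, 2023.
5. I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio and E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 2010.
6. D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 2004.
7. B. Edwards, C. Haynes, M. Levenstien, S. Finch and D. Gordon. Power and sample size calculations in the presence of phenotype errors for case/control genetic association studies. *BMC Genetics*, 2005.
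8. B. Even, C. Giraud and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. Preprint, 2025.
9. Y. Fan, J. Jin and Z. Yao. Optimal classification in sparse Gaussian graphic model. *Ann. Statist.*, 2013.
10. Z. Gao. Phase transitions in genome-wide association studies and categorical variable screenings. arXiv:1910.05701, 2019.
11. D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 2005.
12. H. Guo, G. Y. Yi and B. Wang. Addressing both variable selection and misclassified responses with parametric and semiparametric methods. arXiv:2603.13561, 2026.
13. Yu. Ingster, C. Pouet and A. B. Tsybakov. Classification of sparse high-dimensional vectors. *Phil. Trans. R. Soc. A*, 2009.
14. J. Jin. Impossibility of successful classification when useful features are rare and weak. *PNAS*, 2009.
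15. J. Jin, Z. T. Ke and W. Wang. Phase transitions for high dimensional clustering and related problems. *Ann. Statist.*, 2017.
16. J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*, 2020.
17. G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.
18. J. Scarlett and V. Cevher. Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Inform. Theory*, 2017.
19. T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.
20. A. Shafquat, R. Crystal and J. Mezey. Identifying novel associations in GWAS by hierarchical Bayesian latent variable detection of differentially misclassified phenotypes. *BMC Bioinformatics*, 2020.
21. J. Yang, N. Zaitlen, M. Goddard, P. Visscher and A. Price. Advantages and pitfalls in the application of mixed-model association methods. *Nature Genetics*, 2014.
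22. X. Yi, Z. Wang, Z. Yang, C. Caramanis and H. Liu. More supervision, less computation: statistical-computational tradeoffs in weakly supervised learning. *NeurIPS*, 2016.
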